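# How Inconsistent Can a Database Be? Ceilings of Binary Denial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic inconsistency measure for databases takes values in $[0,1]$, but a fixed set of constraints may keep it well below $1$. We call its supremum over all databases the *ceiling* of the constraints. Let attributes range over the rationals, let the database scheme be arbitrary, and let $k\ge2$. We show that the ceilings of finite sets of denial constraints with at most $k$ atoms each are exactly $0$ and those $v\in[1/k,1]$ whose upper bounds can be certified to within $1/n$ in nondeterministic time polynomial in $n$. The main case is that of binary constraints, and equality is the only built-in predicate needed. For instance, $\pi/4$ is the ceiling of such a set. We also show that comparing a ceiling with a given rational is undecidable, already for binary constraints.

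## 1 Introduction

An inconsistency measure summarizes the conflicts in a database by one number. Parisi and Grant [14] adapted ten propositional measures to databases with denial constraints. One of them, $\mathcal I_\eta$, comes from Knight's probabilistic measure [10]. It is the least $e$ such that some random consistent subset of the database omits each tuple with probability at most $e$. Work on database measures has concentrated on postulates and on the cost of measuring a given database [13–15].

However, reading a measurement requires knowing its scale. The value $0.74$ is almost the worst possible under constraints that never allow more than $0.75$, whereas a functional dependency allows values arbitrarily close to $1$. This raises a question that does not seem to have been asked: *which numbers can be the top of the scale, and can that number be determined from the constraints?*

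The closest results come from extremal combinatorics. Forbidden hypergraphs can be written as denial constraints with one atom per edge, and the Turán density then plays the role of one minus the ceiling. Turán densities of finite families can be irrational [16]. Li and Liu [12] encode the halting problem in them, and report transcendental examples due to Li, Liu and Liu. These results do not reach conflicts between *two* tuples, since forbidding a hypergraph with two edges forces Turán density $0$.

For pairwise conflicts, $1/(1-\mathcal I_\eta)$ is the fractional chromatic number of the conflict graph. The question thus concerns the fractional chromatic numbers of infinite graphs defined by comparisons between tuples. Particular examples, notably shift graphs, have been studied [1,18], and ordinary colourability of such graphs with a given number of colours is decidable [9].

**Contribution.** We obtain the following results.

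- For every $k\ge2$, we characterize the ceilings of denial constraints of arity at most $k$ (Theorem 1). The condition is one of computational complexity, in the spirit of the characterization of the entropies of shifts of finite type [6].
- We show that deciding whether a ceiling is at least, at most, or equal to a given rational is undecidable for binary constraints (Theorem 2). Nevertheless, ceilings can be approximated to any precision.

Two constructions make binary constraints sufficient. The first verifies long computations by a test whose rejection probability has an exponent independent of the computation (Section 4.1). The second converts a bound on the *total* density of the relations into an exact bound on the probability of *each* tuple, anywhere in the admissible range (Section 5.2).

## 2 Preliminaries

### 2.1 Databases and the Probabilistic Measure

All attributes range over $\mathbb Q$, and a database is a finite set of tuples. A *denial constraint* of *arity* $k$ is a universally quantified clause
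$$[\neg R_1(\vec x_1)\vee\dots\vee\neg R_k(\vec x_k)\vee\varphi].$$
Here $\varphi$ is a disjunction of comparisons ($=,\ne,<,\le$) between variables and constants, as in the numerical dependency $c_4$ of [14, Example 1]. Constraints of arity $2$ are *binary*.

Fix a finite set $\mathcal C$ of constraints. Let $\eta(D)$ be the largest $\eta\le1$ such that some probability distribution on the consistent subsets of $D$ includes every tuple with probability at least $\eta$. The measure of [14] is $\mathcal I_\eta(D)=1-\eta(D)$.

### 2.2 Certifiable Numbers and Known Results

The following is an exponential-time version of the left-NP real numbers [11].

**Definition 1 (Certifiable Number).** A real $\beta$ is *certifiable* if there is a nondeterministic algorithm that, given a rational $q$ and an integer $n\ge1$,

- runs in time polynomial in $n$ and in the length of $q$,
- has an accepting run if $q\le\beta-1/n$, and
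- has no accepting run if $q>\beta$.

An increasing Möbius map with rational coefficients, finite at $\beta$, preserves certifiability. Indeed, it is Lipschitz near $\beta$, and its inverse can be applied to $q$.

Besides the theorems of Ramsey and Weyl, we use four known results.

**(R1) Probabilistically checkable proofs** [3]. Every language in $\mathrm{NTIME}(2^{O(m)})$ has a verifier that runs in time polynomial in the input length $m$. It uses $O(m)$ random bits to compute a list of $O(m)$-bit addresses, reads a proof at these addresses, and decides. Each member has a proof that is always accepted. For a non-member, every proof is accepted with probability at most $1/2$.

**(R2) Fagin's tableau construction** [5]. Consider $n$-element structures with a successor relation, marked first and last elements, and further relations of arity at most $4$. For every property decidable in time $O(n^7)$, there is a quantifier-free $\psi(\vec y)$ such that, for large $n$, the property holds iff some expansion satisfies $\forall\vec y\,\psi$. The number of variables and the arities in $\psi$ are bounded by an *absolute* constant: instants and tape cells are numbered by $15$-tuples, and $\psi$ mentions two instants and three cells.

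**(R3) Kallenberg's extension theorem** [7]. Let $X$ be a finite-valued random array indexed by the increasing $u$-tuples of positive integers. If its law is invariant under increasing maps of the indices, then $X$ extends to an array on all $u$-tuples of distinct positive integers whose law is invariant under permutations of the indices.

**(R4) Katona's circle lemma** [8]. On a cycle of at least $2N$ points, a pairwise intersecting family of arcs of $N$ points has at most $N$ members.

## 3 The Ceiling of a Set of Constraints

**Definition 2 (Ceiling).** The *ceiling* of $\mathcal C$ is $\sup_D\mathcal I_\eta(D)$. We write $\eta(\mathcal C)=\inf_D\eta(D)$, so that the ceiling is $1-\eta(\mathcal C)$.

*Example 1.* Let $T(x,y)$ record that employee $x$ passed a meal ticket to $y$. The constraint $[\neg T(x,y)\vee\neg T(y,z)\vee x=y\vee y=z]$ says that nobody both receives a ticket from a colleague and gives one to a colleague. Declaring each employee a giver or a receiver by a fair coin keeps every tuple with probability at least $1/4$. Conversely, a consistent set contains at most $n^2/4$ of the $n(n-1)$ possible transfers among $n$ employees. Hence the ceiling is $3/4$.

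We can now state the main results.

**Theorem 1.** *Let $k\ge2$. A real $v$ is the ceiling of a finite set of denial constraints of arity at most $k$, over some database scheme, iff either $v=0$, or $1/k\le v\le1$ and $1-v$ is certifiable. Every such $v$ is obtained without constants and with equality as the only built-in predicate.*

In particular, binary constraints realize every algebraic number in $[1/2,1]$, as well as $\ln2$ and $\pi/4$.

**Theorem 2.** *Given a database scheme, a finite set of binary denial constraints, and a rational $v$, the problems of deciding whether the ceiling is at least $v$, at most $v$, or equal to $v$ are all co-r.e.-complete.*

We start with the necessity of certifiability.

**Proposition 1.** *For every $\mathcal C$, the number $\eta(\mathcal C)$ is certifiable. Moreover, it can be computed to within $1/n$ from $\mathcal C$ and $n$.*

*Proof.* Let $k$ bound the arities of the constraints and $u$ those of the relations. The constants of $\mathcal C$ cut $\mathbb Q$ into finitely many open intervals. Choose an infinite increasing sequence in each, and give its $i$-th term the *index* $i$. Up to an isomorphism preserving order and constants, every database uses only these values and the constants.

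Each such tuple has a *name* $\tau(i_1,\dots,i_u)$ with $i_1<\dots<i_u$. The *shape* $\tau$ specifies the relation and, for each attribute, either a constant, or an interval and one of the $u$ indices. There are finitely many shapes. A *pattern* is an inconsistent set of at most $k$ names with indices in $[ku]$. A set of names is inconsistent iff it contains the image of a pattern under an increasing map.

A *template* on $[n]$ is a family of sets $A_\tau\subseteq[n]^u$ into which no pattern can be sent by any map of its indices. Let $\lambda_n$ be the maximum of $\min_\tau\mathbb E|A_\tau|/n^u$ over distributions on templates. We claim that
$$\lambda_n\le\eta(\mathcal C)\le\lambda_n+u^2/n.\tag{1}$$

For the first inequality, fix a name for each tuple of a database. Draw a template, map the indices independently and uniformly to $[n]$, and keep the tuples whose names land in the template. The result is consistent and contains each tuple with probability at least $\lambda_n$.

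For the second, take an optimal random consistent subset of the database of all tuples with names on $[N]$. Let $X_{\vec\imath}$ be the set of shapes $\tau$ such that $\tau(\vec\imath)$ is kept. Given $h$, for large $N$ Ramsey's theorem yields $h$ indices among which any two subsets of equal size induce laws within $1/h$ of each other. A subsequential limit as $h\to\infty$ is an array $X$ as in (R3). It satisfies $\Pr[\tau\in X_{\vec\imath}]\ge\eta(\mathcal C)$, and almost surely no pattern occurs in it.

Let $Y$ be its extension, and let $A_\tau$ consist of the repetition-free $\vec\imath\in[n]^u$ with $\tau\in Y_{\vec\imath}$. Then $\mathbb E|A_\tau|/n^u\ge\eta(\mathcal C)-u^2/n$. It remains to see that these sets almost surely form a template.

Otherwise, some image $F$ of a pattern occurs in $Y$ with positive probability. Replacing one index of $F$ by different fresh indices gives infinitely many events of the same positive probability, so two of them occur together with positive probability. Thus indices can be cloned. By repeated cloning, an injective image of the pattern has positive probability. By invariance so does the pattern itself, a contradiction.

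This proves (1), and hence the second assertion. For the first, an optimal distribution needs at most one more template than there are shapes. On input $(q,n)$, guess that many templates on $[u^2n]$, check them, and decide by linear programming whether a mixture of them reaches $q$. ∎

## 4 Encoding a Real Number in a Score

A *weighted structure* is a finite probability space $(V,\mu)$ with relations on $V$. Formulas evaluated in it are quantifier-free, do not use equality, and have no atom that repeats a variable. In $\Pr[\phi]$, the variables are drawn independently from $\mu$.

**Definition 3 (Score).** A *score* $\Phi$ is a finite list of conjunctions of literals. Its *size* is the total number of literals. Its *value* $\operatorname{val}(\Phi)$ is the supremum of $\sum_{\gamma\in\Phi}\Pr[\gamma]$ over weighted structures.

**Proposition 2.** *There is an integer $Q\ge2$ such that, for every certifiable $\beta$, there are scores $\Phi_0,\Phi_1,\dots$, where $\Phi_j$ has size $o(Q^{j/2})$ and $\operatorname{val}(\Phi_j)-Q^j\beta$ is an integer.*

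The size bound is what will let us hit a prescribed ceiling exactly. The rest of this section proves the proposition.

### 4.1 A Local Test

Let $d=d_0\dots d_{m-1}$ be a word over a finite alphabet containing $0$, and let $n=2^m$. The structure $\mathfrak B(d)$ has universe $\{0,1\}^m$ and the following *base relations*: equality $\mathit{Eq}$, the lexicographic successor $\mathit{Nxt}$, the marks $\mathit{Min}$ and $\mathit{Max}$, and a label $\mathit{Lab}$ coded by unary relations. The label of $w$ is $d_i$, where $i$ is the position of the last $1$ in $w$, and it is $0$ if there is none. Thus $d$ can be read off $\mathfrak B(d)$.

**Lemma 1.** *There is an absolute integer $C\ge1$ with the following property. For every $L\in\mathrm{NTIME}(2^{O(m)})$ there are $\kappa>0$, $m_0$, and a quantifier-free formula $\xi$ with no atom repeating a variable, such that:*

1. *if $d\in L$, some expansion of $\mathfrak B(d)$ satisfies $\xi$ under all assignments;*
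2. *if $d\notin L$ and $m\ge m_0$, every expansion falsifies $\xi$ under at least a fraction $\kappa n^{-C}$ of the assignments.*

*Proof.* Identify the universe with the field $\mathbb F$ of $n$ elements, constructed by exhaustive search, and let $H$ consist of its first $2^{\lfloor m/2\rfloor}$ elements. Take the verifier of (R1). For some constant $r$ and all large $m$, its random strings $\rho$ can be taken from $\mathbb F^r$, its addresses from $H^r$, and its queries can be indexed by $i\in\mathbb F$.

We read the proof along random lines, as in [2]. A proof extends to a polynomial $T:\mathbb F^r\to\mathbb F$ of degree at most $r|H|<n-1$. A univariate polynomial of degree less than $n-1$ sums to zero over $\mathbb F$, so $T(y)=\sum_{\lambda\ne0}T(y+\lambda z)$ for all $y,z$.

The expansion stores $\mathbb F$-valued tables $T(z)$ and $U_s(\rho,i,\lambda,z)$, for $0\le s\le r$, as relations. The value of an entry is the least related element, or $0$ if there is none. The *check at $(\rho,z)$* requires the following for all $i$ and all $\lambda\ne0$, where $y$ is the $i$-th address on $\rho$.

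- $U_0(\rho,i,\lambda,z)=T(z)$.
- $U_s(\rho,i,\lambda,z)=U_{s-1}(\rho,i,\lambda,z')$ for $1\le s\le r$, where $z'$ is $z$ with $z_s$ replaced by $y_s+\lambda z_s$.
- The verifier accepts when its $i$-th answer is $1$ iff $\sum_{\lambda\ne0}U_r(\rho,i,\lambda,z)\ne0$.

If $d\in L$, a correct proof gives tables that pass all checks.

Now let $d\notin L$, and suppose that arbitrary tables fail a fraction $f$ of the checks. For fixed $\rho,i,\lambda$, each map $z\mapsto z'$ is a bijection. Hence, for fixed $i,\lambda$, we have $U_r(\rho,i,\lambda,z)=T(y+\lambda z)$ for all but a fraction $(r+1)f$ of the pairs $(\rho,z)$. So, for all but a fraction $(r+2)n^2f$ of the pairs, the verifier on $\rho$ accepts the proof
$$\pi_z(y)=1\iff\textstyle\sum_{\lambda\neq0}T(y+\lambda z)\ne0 .$$
Since $\pi_z$ does not depend on $\rho$, soundness gives $f\ge1/(2(r+2)n^2)$.

A check reads the tables only on the $r$ axis-parallel lines through $z$. It is therefore a property of $\mathfrak B(d)$ expanded by marks for the coordinates of $\rho$ and $z$ and by relations of arity at most $4$. It is decidable in time $O(n^7)$. Take $\psi(\vec y)$ from (R2), valid for $n>n_0$.

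To exempt small structures, allow a nullary flag that switches $\psi$ off, provided that $n_0$ new unary relations with at most one element each cover the universe. Remove repeated variables in atoms by using copies of the variables under equality premises. The number of variables remains bounded by an absolute constant $C'$.

Finally, give each auxiliary symbol the extra arguments $\rho,z$. Replace the line relations by the corresponding table atoms, and the marks by equalities. This yields $\xi(\rho,z,\vec y)$. Each failed check is witnessed by some $\vec y$, so $C=C'+2$ works. ∎

### 4.2 The Score

Put $b=C+8$, $Q=2^{3b}$ and $a=3b-1$. By adding an integer we may assume $1\le\beta<2$. A *digit* is an element of $\{0,\dots,2Q-1\}$. For a word of digits let $s(d)=\sum_i d_iQ^{-i}$.

Let $L$ contain the empty word and every $d$ such that the algorithm for $\beta$ accepts $(s(d),Q^{|d|})$. Then $L\in\mathrm{NTIME}(2^{O(m)})$, and $s(d)\le\beta$ for all $d\in L$. The equations
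$$s(d_0^*\dots d_m^*)=(\lfloor Q^m\beta\rfloor-1)Q^{-m}\qquad(m\ge0)$$
define digits $d_m^*$ with $\sum_m d_m^*Q^{-m}=\beta$, and every prefix of this sequence lies in $L$. Take $\xi,\kappa,m_0$ from Lemma 1. Constants in $O(\cdot)$ may depend on $\beta$, but not on $j$.

We force a dyadic structure by sums of squares, a device familiar from finitely forcible graph limits [4]. Points are meant to be bit strings. A *level* $\ell$ is a pair of points, meant to denote the length of their common prefix. The predicates are:

- $\mathit{Zero}(\ell)$, $\mathit{Succ}(\ell,\ell')$, $\mathit{Bit}(x,\ell)$ and $\mathit{Near}(u,v,x)$;
- digit-valued $\mathit{Reg}_0(\ell),\dots,\mathit{Reg}_j(\ell)$ and $\mathit{Dig}(u,v)$, coded in binary;
- the base relations and the other symbols of $\xi$, each with an extra argument $\ell$.

The axioms are as follows. We omit the argument $\ell$ where convenient, and a prime stands for the argument $\ell'$.

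**(A1)** If $\mathit{Zero}(\ell)$, then $\mathit{Eq}(x,y)$, $\mathit{Min}(x)$, $\mathit{Max}(x)$, $\neg\mathit{Nxt}(x,y)$, and $\mathit{Lab}(x)=0$.

**(A2)** If $\mathit{Succ}(\ell,\ell')$, then
$$\begin{aligned}
\mathit{Eq}'(x,y)&\leftrightarrow \mathit{Eq}(x,y)\wedge(\mathit{Bit}(x)\leftrightarrow\mathit{Bit}(y)),\\
\mathit{Nxt}'(x,y)&\leftrightarrow(\mathit{Eq}(x,y)\wedge\neg\mathit{Bit}(x)\wedge\mathit{Bit}(y))\vee(\mathit{Nxt}(x,y)\wedge\mathit{Bit}(x)\wedge\neg\mathit{Bit}(y)),\\
\mathit{Min}'(x)&\leftrightarrow\mathit{Min}(x)\wedge\neg\mathit{Bit}(x),\qquad
\mathit{Max}'(x)\leftrightarrow\mathit{Max}(x)\wedge\mathit{Bit}(x),
\end{aligned}$$
and $\mathit{Lab}'(x)$ equals $\mathit{Reg}_0(\ell)$ if $\mathit{Bit}(x)$ holds, and $\mathit{Lab}(x)$ otherwise.

**(A3)** For each $i<j$, two axioms: $\mathit{Zero}(\ell)\to\mathit{Reg}_i(\ell)=d_i^*$, and $\mathit{Succ}(\ell,\ell')\to\mathit{Reg}_i(\ell')=\mathit{Reg}_{i+1}(\ell)$.

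**(A4)** For each non-base symbol $P$ of $\xi$ and each of its argument positions: $\mathit{Eq}(x,y)\to(P(\dots x\dots)\leftrightarrow P(\dots y\dots))$.

**(A5)** The formula $\xi$ at level $\ell$.

**(A6)** If $\mathit{Eq}(u,v)$, then $\mathit{Near}(u,v,x)\to\mathit{Eq}(u,x)$. If moreover $\mathit{Bit}(u)$ and $\mathit{Bit}(v)$ differ, then $\mathit{Dig}(u,v)=\mathit{Reg}_j(\ell)$.

A weighted structure may violate the axioms, at a price. Let $h(\ell)$ be the sum of their failure probabilities given $\ell$, plus
$$\big(\Pr[\mathit{Zero}]-\tfrac12\big)^2+\big(\Pr_{\ell'}[\mathit{Succ}(\ell,\ell')]-\tfrac14\Pr_{x,y}[\mathit{Eq}(x,y,\ell)]\big)^2+\mathbb E_x\Big(\mathbb E_y\big[\mathit{Eq}(x,y,\ell)(-1)^{\mathit{Bit}(y,\ell)}\big]\Big)^2 .$$
Define the *defect* $\varepsilon$ and the *reward* $\Gamma$ by
$$\varepsilon=\mathbb E_\ell\,h(\ell),\qquad \Gamma=2\,\mathbb E\Big[\mathit{Dig}(u,v)\prod_{i=1}^a\mathit{Near}(u,v,x_i)\Big].$$
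Let $J=\Gamma-K2^{bj}\varepsilon$, where $K$ is a large multiple of $16$ that does not depend on $j$. We will prove that
$$\sup J=B_j,\qquad\text{where } B_j=Q^j\big(\beta-s(d_0^*\dots d_{j-1}^*)\big)\ge0 .\tag{2}$$

This implies Proposition 2. After expanding the squares with independent copies of the variables, $J$ is an integer combination of probabilities of formulas of bounded size. The absolute values of its coefficients sum to $O((j+1)2^{bj})$. Replace each $-\Pr[\phi]$ by $\Pr[\neg\phi]-1$, and split each formula into mutually exclusive conjunctions. Up to an integer, $J$ becomes a score of size $O((j+1)Q^{j/3})$. Also, $B_j-Q^j\beta$ is an integer.

For the lower bound in (2), take the uniform measure on $\{0,1\}^N$ and give levels their intended meaning. At level $m$, let $\mathit{Bit}$ read bit number $m$ (false if $m=N$), and let $\mathit{Reg}_i=d^*_{m+i}$. Interpret the base relations and the other symbols of $\xi$ on $m$-bit prefixes, using Lemma 1(1). If $(u,v)$ has level $m$, let $\mathit{Dig}(u,v)=d^*_{m+j}$, and let $\mathit{Near}(u,v,x)$ say that $x$ shares its first $m$ bits with $u$.

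All axioms hold, and the squares vanish below level $N-1$. As $N\to\infty$, we get $\varepsilon\to0$ and
$$\Gamma\to2\sum_m d^*_{m+j}2^{-m-1}2^{-am}=\sum_m d^*_{m+j}Q^{-m}=B_j .$$

### 4.3 Structures with Small Defect

For the upper bound, fix any weighted structure and a sufficiently small constant $\theta\le2^{-12}$. Given levels $\ell_0,\ell_1,\dots$, put $d_m=\mathit{Reg}_0(\ell_m)$. Let $x|m$ be the string of the values $\mathit{Bit}(x,\ell_i)$ for $i<m$, and let $\mu_w=\mu\{x: x|m=w\}$ for $w\in\{0,1\}^m$.

**Lemma 2.** *If $\varepsilon\le\theta2^{-bM}$, there are levels $\ell_0,\dots,\ell_M$ such that, for all $m\le M$:*

- *(a) $h(\ell_m)\le2^{m+3}\varepsilon$;*
- *(b) the base relations at $(x,y,\ell_m)$ agree with $\mathfrak B(d_0\dots d_{m-1})$ at $(x|m,y|m)$, except with probability at most $\varepsilon_m=4^{m+3}\varepsilon$;*
- *(c) $|2^m\mu_w-1|\le4\cdot8^m\sqrt\varepsilon\le\frac12$ for all $w\in\{0,1\}^m$.*

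*If $M\ge j$, then also $d_i=d_i^*$ for $i<j$, and $\mathit{Reg}_j(\ell_m)=d_{m+j}$ for $m\le M-j$.*

*Proof.* In (b), the unary relations are evaluated at $x$. The first square gives $\Pr[\mathit{Zero}]\ge1/4$. Choose $\ell_0$ in $\mathit{Zero}$ with $h(\ell_0)\le4\varepsilon$. Then (A1) gives (b), and (c) is trivial.

Suppose that $\ell_m$ has been chosen and $m<M$. Since $\sum_w\mu_w^2\ge2^{-m}$, the second square gives
$$\Pr_{\ell'}[\mathit{Succ}(\ell_m,\ell')]\ge\tfrac14(2^{-m}-\varepsilon_m)-\sqrt{h(\ell_m)}\ge2^{-m-3}.$$
Apply Markov's inequality twice among these successors. Some $\ell_{m+1}$ has $h(\ell_{m+1})\le2^{m+4}\varepsilon$, and has total failure probability of (A2) and (A3) at $(\ell_m,\ell_{m+1})$ at most $2^{m+4}h(\ell_m)\le2\varepsilon_m$. This gives (a) and (b) for $m+1$.

Let $\Delta_w=\mu_{w0}-\mu_{w1}$ for $|w|=m$. The inner expectation in the third square differs from $\Delta_{x|m}$ by at most the probability over $y$ that $\mathit{Eq}(x,y,\ell_m)$ is wrong. Hence
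$$\textstyle\sum_w\mu_w\Delta_w^2\le2h(\ell_m)+2\varepsilon_m\le4\varepsilon_m .$$
As $\mu_w\ge2^{-m-1}$, we obtain $2^m|\Delta_w|\le23\cdot8^m\sqrt\varepsilon$. The numbers $2^{m+1}\mu_{w0}$ and $2^{m+1}\mu_{w1}$ equal $2^m\mu_w\pm2^m\Delta_w$, so (c) follows.

Finally, the instances of (A3) along the chain contain no further variables and fail with probability less than $1$. They therefore hold, which gives the last assertion. ∎

**Lemma 3.** *In Lemma 2, if $M\ge m_0$, then $d=d_0\dots d_{M-1}$ belongs to $L$.*

*Proof.* Let $n=2^M$, and call the sets $\{x:x|M=w\}$ *cells*. Evaluate a non-base symbol $P$ of $\xi$ at level $\ell_M$ on a random tuple, and resample one argument within its cell. By (c), the old and new arguments have joint density at most $2n$ with respect to $\mu^2$. By (a), (b) and (A4), the value changes with probability $O(n^3\varepsilon)$. The same bound holds when all arguments are resampled in turn.

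So $P$ differs with probability $O(n^3\varepsilon)$ from its majority value on products of cells. These majority values define an expansion of $\mathfrak B(d)$. By (b) and (A5), $\xi$ fails in it with probability $O(n^3\varepsilon)$ when the variables are drawn from $(\mu_w)_w$. By (c), the same holds for uniform variables. For small $\theta$ this is less than $\kappa n^{-C}$, so Lemma 1 gives $d\in L$. ∎

**Lemma 4.** *In Lemma 2, if $M'=M-j\ge0$, then $\Gamma\le\sum_{k<M'}d_{k+j}Q^{-k}+O(\varepsilon+Q^{-M'})$.*

*Proof.* Let $\nu(u,v)=\Pr_x[\mathit{Near}(u,v,x)]$, so that $\Gamma=2\,\mathbb E[\mathit{Dig}\cdot\nu^a]$. Let $e_m(u,v)$ be the probability over $x$ that, at level $\ell_m$, (A6) fails or one of $\mathit{Eq}(u,v)$ and $\mathit{Eq}(u,x)$ is wrong. Then $\mathbb E\,e_m\le3\varepsilon_m$, and
$$u|m=v|m\quad\text{implies}\quad\nu\le\mu_{u|m}+e_m.\tag{3}$$
For a pair $(u,v)$, let $k\le M'$ be maximal with $u|k=v|k$.

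Suppose first that $e_m\ge2^{-m}$ for some $m\le k$, and take the least such $m$. Then $\nu\le6\cdot2^{-m}$, trivially if $m=0$ and by (3) at $m-1$ otherwise. By Markov's inequality, these pairs contribute $O(\sum_m2^m\varepsilon_m2^{-am})=O(\varepsilon)$.

For the other pairs, (3) gives $\nu^a\le\mu_{u|k}^a+O(2^{-(a-1)k}e_k)$, and the error terms again contribute $O(\varepsilon)$. If $k<M'$, then $e_k<1$ and (A6) force $\mathit{Dig}(u,v)=d_{k+j}$. The pairs that separate just after $w$ have measure $2\mu_{w0}\mu_{w1}\le\mu_w^2/2$. Therefore
$$\Gamma\le\sum_{k<M'}d_{k+j}\sum_{|w|=k}\mu_w^{a+2}+4Q\sum_{|w|=M'}\mu_w^{a+2}+O(\varepsilon).$$
Write $\mu_w=2^{-k}(1+t_w)$ for $|w|=k$. The $t_w$ sum to zero, so the linear terms cancel, and (c) gives $\sum_{|w|=k}\mu_w^{a+2}=Q^{-k}(1+O(64^k\varepsilon))$. Summing over $k$ proves the lemma. ∎

We can now finish the proof of (2). If $\varepsilon>\theta2^{-b(j+m_0)}$, then $J\le0$ for large $K$, because $\Gamma\le4Q$.

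Otherwise, let $M\ge j+m_0$ be maximal with $\varepsilon\le\theta2^{-bM}$. It exists because (c) forces $2^M\le|V|$. Maximality gives $Q^{-M'}\le2^{-bM'}=O(2^{bj}\varepsilon)$. By Lemma 3 we have $s(d)\le\beta$, so the sum in Lemma 4 is at most $B_j$. Thus $\Gamma\le B_j+O(2^{bj}\varepsilon)$, and $J\le B_j$ for large $K$. This proves Proposition 2. ∎

## 5 From Scores to Binary Constraints

### 5.1 Pair Systems

**Definition 4 (Pair System).** A *pair system* $G$ consists of finitely many relation names and finitely many *edges* $\{R(\vec x),R'(\vec y)\}$, where $R\ne R'$ and neither atom repeats a variable. We call such $R$ and $R'$ *adjacent*. The edge stands for the binary constraint $[\neg R(\vec x)\vee\neg R'(\vec y)\vee\varphi]$, where $\varphi$ is the disjunction of all equalities between two different variables of the same atom.

A *model* of $G$ is a weighted structure in which no assignment makes both atoms of an edge true. The *density* of $R$ is $\Pr[R(\vec x)]$, so the densities of two adjacent relations sum to at most $1$. Let $\alpha(G)$ be the supremum of the total density over models. A vector is *optimal* if it is a limit of density vectors of models and its sum is $\alpha(G)$. One exists by compactness.

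To *join* two relations is to add an edge between them with disjoint variables, so that one of them must be empty. A *switch* is a unary relation all of whose edges are joins. It is *on* if it is nonempty.

**Lemma 5.** *(a) If a random model gives every relation expected density at least $e$, then $\eta(G)\ge e$.*

*(b) Give the relations nonnegative weights with sum $W>0$. If the weighted sum of the densities is at most $A$ in every model, then $\eta(G)\le A/W$.*

*Proof.* For (a), draw a model and map the database values independently to its points. Keep the tuples whose images are in the model, and all tuples with a repeated value.

For (b), take the database of all repetition-free tuples over $[n]$. Each of its consistent subsets is a model on the uniform space $[n]$. Hence $\eta(G)\,W(1-o(1))\le A$ as $n\to\infty$. ∎

The next lemma adapts the usual reduction from satisfiability to independent sets, followed by Poljak's subdivision of edges [17].

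**Lemma 6.** *Let $c>2$ be rational and $\delta=(c-2)/4$. From a score $\Phi$ of size $S$ one can compute a pair system $G_0$ with $O_c(S^2)$ relations and an integer $z$ such that $\alpha(G_0)=\operatorname{val}(\Phi)+z$. Its relations have target positions on the circle $\mathbb R/c\mathbb Z$ such that adjacent relations are at distance at least $1+\delta$.*

*Proof.* If a predicate $P$ occurs $\Lambda$ times in $\Phi$, introduce relations $P_i^+$ and $P_i^-$ for $1\le i\le\Lambda$. For each conjunction $\gamma(\vec x)$, introduce $U_\gamma(\vec x)$. Form the following *soft pairs*:

- $(P_i^+(\vec y),P_{i'}^-(\vec y))$ for all $i,i'$;
- $(U_\gamma(\vec x),P_i^-(\vec y))$ if the $i$-th occurrence of $P$ is the literal $P(\vec y)$ of $\gamma$, and $(U_\gamma(\vec x),P_i^+(\vec y))$ if it is $\neg P(\vec y)$.

Let $\Psi$ be the total density minus the sum, over soft pairs, of the probability that both atoms hold. If a tuple lies in some $P_i^+$ and some $P_{i'}^-$, deleting it from the latter does not decrease $\Psi$. Once it lies in no copy of one sign, adding it to all copies of the other sign does not decrease $\Psi$ either, since each copy is paired with at most one $U_\gamma$. So we may assume that the copies encode a relation $P$ and its complement. It is then optimal to let $U_\gamma$ hold exactly where $\gamma$ does. Hence $\sup\Psi=S+\operatorname{val}(\Phi)$.

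Replace each soft pair by a path of edges through $2h$ new relations, whose arguments are all the variables of the pair. For each assignment, the maximum number of new atoms that can hold is $h-1$ if both ends hold, and $h$ otherwise. So $\alpha(G_0)$ is $\sup\Psi$ plus $h$ times the number of soft pairs.

Place the original relations at $0$, and advance by $hc/(2h+1)$ at each step of a path. The path returns to $0$, and for large $h$ the step lies in $[1+\delta,c/2]$. ∎

### 5.2 The Clock

The number $\alpha(G)$ bounds a sum of densities, whereas $\eta(G)$ concerns their minimum. To connect them, we use an optimal model for a short time $\tau$, and meet the remaining demand of each relation by a circular colouring in the sense of [19]. Additional switches, forming a *clock*, make this schedule optimal. All arcs are half-open unless stated otherwise.

**Lemma 7.** *Let $c>2$ be rational and $0<\tau<(c-2)/(8c)$. Let $G$ have relations $R_1,\dots,R_p$, with cyclically consecutive ones adjacent. Let $x$ be an optimal vector, put $\alpha=\alpha(G)$, and suppose that $q=(p-\tau\alpha)/c$ is an integer. Lay arcs $A_1,\dots,A_p$ of lengths $1-\tau x_i$ end to end on $\mathbb R/c\mathbb Z$, and suppose that*

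1. *adjacent relations have disjoint arcs, and*
2. *every arc of length $1$ contains at most $(\alpha-q)/2$ of the $A_i$.*

*Then some pair system $G'$ has $\eta(G')=1/(c+\tau)$.*

*Proof.* Choose an integer $N\ge1/\tau$ such that $cN$ is an integer. Add a clock switch for each of the $cN$ arcs $[y,y+1)$ with $y$ a multiple of $1/N$. Join it to every clock switch and every $R_i$ whose arc is disjoint from its own. This defines $G'$.

*Lower bound.* With probability $c/(c+\tau)$, choose a uniform point of the circle, make full all relations and switches whose arcs contain it, and leave the others empty. This is a model by (1). With the remaining probability, use a model of $G$ with densities close to $x$, with the clock off. Every expected density is then arbitrarily close to $1/(c+\tau)$, and Lemma 5(a) applies.

*Upper bound.* Give weight $1$ to each $R_i$, and weight $(\alpha-q)/N$ to each clock switch; this is nonnegative by (2). The total weight is $p+(\alpha-q)c=\alpha(c+\tau)$. By Lemma 5(b), it suffices to show that every model has weight at most $\alpha$.

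Fix a model. Let $I$ be the set of clock switches that are on, and let $\Sigma$ be the total density of the $R_i$. By (R4), $|I|\le N$. If $I$ is empty, the weight is $\Sigma\le\alpha$.

Otherwise take any $g=[y,y+1)\in I$. Every nonempty $R_i$ has an arc meeting $g$. The arcs $A_i$ tile a circle of length $qc$, on which $g$ has $q$ lifts. Each lift meets at most three consecutive arcs, and it meets three only if it contains the middle one. A lift contributes at most $1$ to $\Sigma$ if it meets at most two arcs, and at most $2$ otherwise. By (2),
$$\Sigma\le q+(\alpha-q)/2 .$$
This settles the case $|I|\le N/2$.

If $|I|>N/2$, then $I$ contains arcs $g=[y,y+1)$ and $g'=[y+s,y+s+1)$ with $\tau\le s\le c-2$. Indeed, otherwise each window of length $c-2$ would contain at most $\tau N+1$ left endpoints, giving
$$|I|\le\frac{2c}{c-2}\cdot2\tau N<N/2 .$$
Whenever a lift of $g$ meets three arcs, the middle one starts within $\tau$ of $y$. The first one therefore lies in $[y-1,y+\tau)$, which is disjoint from $g'$, so its relation is empty. Thus every lift contributes at most $1$. Hence $\Sigma\le q$, and the weight is at most $q+(\alpha-q)=\alpha$. ∎

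### 5.3 Proof of Theorem 1

**Necessity.** Certifiability follows from Proposition 1. An inconsistent database contains an inconsistent set of at most $k$ tuples, and one of them is omitted with probability at least $1/k$. So a nonzero ceiling is at least $1/k$.

**Sufficiency for $k=2$.** The empty set of constraints has ceiling $0$, and a nontrivial functional dependency has ceiling $1$. For the remaining values, put $t=1/(1-v)\ge2$. If $t$ is rational, a clock on a circle of length $t$ has $\eta=1/t$ by (R4) and Lemma 5. So assume that $t$ is irrational.

*Parameters.* Choose a rational $c=P/P'\in(2,t)$ so close to $t$ that $\tau=t-c<(c-2)/(8c)$, and put $\delta=(c-2)/4$. The number $\beta=P/\tau$ is an increasing Möbius function of $1-v$, so it is certifiable.

Rotation by $2-\tau$ on $\mathbb R/c\mathbb Z$ is irrational. Choose $l\ge1$ with $l(2-\tau)\in[1,c-1]$ modulo $c$. By Weyl's theorem there is $n_0\ge l$ such that any $n\ge n_0$ consecutive points of an orbit meet every arc of length $\delta$, and at most $\tau n$ of them lie in any closed arc of length $\tau$. These choices do not depend on $j$.

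Take $j$ large and put $\alpha=Q^j\beta$. Proposition 2 and Lemma 6 give a system $G_0$ with $p_0=o(\alpha)$ relations such that $\alpha-\alpha(G_0)$ is an integer. Fix an optimal vector for $G_0$.

*Links.* A *link of order* $n\ge n_0$ is a path of joined switches $g_1,\dots,g_{2n+1}$, with an extra join between $g_1$ and $g_{2l+1}$. The extra join ensures that at most $n$ of these switches are on. The even-numbered ones attain this bound without using either end.

Arrange the relations of $G_0$ in a cycle, with one link after each and fewer than $P$ further links at the end. Join each end of a link to its neighbour in the cycle, and call the result $G$. We will choose the orders to have sum $\alpha-\alpha(G_0)$. Then $\alpha(G)=\alpha$, and our optimal vector extends to $G$ with densities $0,1,0,\dots,1,0$ on each link. The number of relations is
$$p=p_0+2(\alpha-\alpha(G_0))+(\text{number of links})=(2+o(1))\alpha .$$
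Choose the number of further links so that $P$ divides $p$. Since $\tau\alpha=PQ^j$, the number $q=(p-\tau\alpha)/c$ is then an integer.

*Placing the arcs.* Start the first relation of $G_0$ at its target. A link of order $n$ has total length $1+n(2-\tau)$. We can therefore choose the orders successively in $[n_0,2n_0]$ so that each relation of $G_0$ starts within $\delta/2$ of its target. Give the remaining links order $n_0$, except the last, which takes what is left of the required sum. Its order is at least $n_0$ because $p_0=o(\alpha)$.

We check the hypotheses of Lemma 7. Condition (1) holds for the edges of $G_0$ by the placement, for consecutive relations because $c>2$, and for the extra joins by the choice of $l$.

For (2), an arc $A_i$ contained in $[y,y+1)$ starts in $[y,y+\tau]$. The starting points in a link form two runs of the rotation, so there are at most $\tau p+p_0\le2\tau p$ such arcs. On the other hand, $q\le p/c$, so for large $j$
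$$\frac{\alpha-q}2\ge\Big(\frac{c-2}{4c}-o(1)\Big)p\ge2\tau p .$$
Lemma 7 now gives binary constraints with ceiling $1-1/(c+\tau)=v$.

**Sufficiency for $k>2$.** Take a fresh unary relation $S$ and add the literal $\neg S(z)$, with $z$ fresh, to every constraint. Let a database $D$ have measure $e$ under the old constraints. We claim that adding any nonempty set of $S$-tuples to $D$ gives measure $e'=e/(1+e)$ under the new ones.

Some $S$-tuple is kept with probability at least $1-e'$, and then the old constraints apply. So $e'\ge(1-e')e$. For equality, with probability $1/(1+e)$ keep all $S$-tuples and an optimal random subset of $D$, and otherwise keep just $D$.

Databases without $S$-tuples are consistent. The operation therefore raises the arity by one and turns a ceiling $e$ into $e/(1+e)$. If $v\in[1/k,1/(k-1))$ and $1-v$ is certifiable, then $e=v/(1-v)$ lies in $[1/(k-1),1]$, and $1-e=2-1/(1-v)$ is certifiable. Induction on $k$ completes the proof. ∎

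### 5.4 Proof of Theorem 2

By Proposition 1, strict inequalities between a ceiling and a rational are recursively enumerable. So the three problems are co-r.e.

For hardness, take a Turing machine. Let $\beta_\pm=3/2\pm2^{-s-2}$ if it halts after $s$ steps, and $\beta_\pm=3/2$ if it never halts. Simulating $O(\log n)$ steps determines $\beta_\pm$ to within $1/n$. Hence the language $L$ of Section 4.2 can be decided in an explicit polynomial time, and its verifier needs no proof.

The formula $\xi$ and the constants of Section 4 are then computable from the machine. For $j=0$ there are no axioms (A3), so the digits $d_i^*$ are not needed. By Lemma 6 we can compute a pair system with relations $R_1,\dots,R_p$, and an integer $z$, such that $\alpha=\beta_\pm+z$.

We extend this system without knowing an optimal vector. Put each $R_i$ on a cycle of joins with $2p$ new switches. Join each of these switches to all members of the other cycles, and to one further switch $g$. We claim that the resulting system has
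$$1/\eta=2p+2-\alpha/p .\tag{4}$$

Give weight $1/p$ to each cycle member and $1-\alpha/p$ to $g$. If a cycle switch is on, only its own cycle contributes, with at most $p$ members. Otherwise only $g$ and the $R_i$ contribute. In both cases the weight is at most $1$. The total weight is the right side of (4), so Lemma 5(b) gives one inequality.

For the other, let $x$ be optimal. For one unit of time, use $g$ together with a model whose densities are close to $x$. Then treat each cycle in turn. Lay arcs of length $1-x_i$ for $R_i$, and of length $1$ for its switches, end to end on a circle of length $(2p+1-x_i)/p\ge2$. The arcs close up after $p$ turns and consecutive ones are disjoint, so one sweep of this circle meets the remaining demands of the cycle. The total time is the right side of (4), and Lemma 5(a) applies.

Thus the ceiling is a strictly decreasing function of $\beta_\pm$, with a computable rational value $v$ at $3/2$. It equals $v$ if the machine never halts. If the machine halts, the ceiling is less than $v$ for $\beta_+$ and greater than $v$ for $\beta_-$. ∎

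## 6 Conclusions and Future Work

The scale on which $\mathcal I_\eta$ should be read depends on the constraints. Its upper end can always be approximated, so measurements can be normalized to any desired precision. Exact comparison, on the other hand, is undecidable even when every conflict involves two tuples. Allowing larger conflicts only extends the range of possible ceilings below $1/2$.

Our construction uses many relations, and their number of attributes depends on the number being encoded. It remains open which ceilings arise when the number of attributes is bounded, or when there is a single binary constraint. It would also be useful to identify syntactic classes of constraints whose ceilings can be computed exactly.

## References

1. A. Arman, V. Rödl, M. T. Sales. Independent sets in subgraphs of a shift graph. *Electron. J. Combin.* 29(1), P1.26, 2022.
2. D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.
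3. E. Ben-Sasson, E. Viola. Short PCPs with projection queries. *ICALP*, 2014.
4. J. W. Cooper, D. Král', T. L. Martins. Finitely forcible graph limits are universal. *Adv. Math.* 340, 2018.
5. R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. *Complexity of Computation*, SIAM–AMS Proc. 7, 1974.
6. M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* 171, 2010.
7. O. Kallenberg. Symmetries on random arrays and set-indexed processes. *J. Theoret. Probab.* 5, 1992. See also *Probabilistic Symmetries and Invariance Principles*, Springer, 2005, Chapter 7.
8. G. O. H. Katona. A simple proof of the Erdős–Chao Ko–Rado theorem. *J. Combin. Theory B* 13, 1972.
9. B. Klin, E. Kopczyński, J. Ochremiak, S. Toruńczyk. Locally finite constraint satisfaction problems. *LICS*, 2015.
10. K. Knight. Measuring inconsistency. *J. Philos. Logic* 31, 2002.
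11. K.-I Ko. *Complexity Theory of Real Functions*. Birkhäuser, 1991.
12. H. Li, X. Liu. Turing universality, computability, and incompleteness in hypergraph Turán theory. arXiv:2609.04295, 2026.
13. E. Livshits et al. Properties of inconsistency measures for databases. *SIGMOD*, 2021.
14. F. Parisi, J. Grant. Inconsistency measures for relational databases. arXiv:1904.03403, 2019.
15. F. Parisi, J. Grant. On measuring inconsistency in definite and indefinite databases with denial constraints. *Artif. Intell.* 318, 2023.
16. O. Pikhurko. On possible Turán densities. *Israel J. Math.* 201, 2014.
17. S. Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolin.* 15, 1974.
18. W. T. Trotter, P. Winkler. Ramsey theory and sequences of random variables. *Combin. Probab. Comput.* 7, 1998.
19. A. Vince. Star chromatic number. *J. Graph Theory* 12, 1988.
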